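# HOW MANY FEATURES MAKE STRATEGIC FEEDBACK WORTHLESS? TWO THRESHOLDS IN DELEGATED MENU DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential delegated menu design, an assistant reveals items, listens to a user's feedback, and must keep the user's expected regret below a budget $\epsilon$. Strategic feedback can earn the assistant more than any menu lottery fixed in advance, but the known examples use items with a single feature. We ask what remains of this advantage when items are freely configured from binary features, each of weight at most $\omega$. For small budgets and $n$ user types, the largest additive advantage passes through three regimes. It tends to $1$ when $\epsilon/\omega\ll1$, to $1/e$ when $1\ll\epsilon/\omega\ll\log n$, and to $0$ when $\epsilon/\omega\gg\log n$. Truthful feedback has the first threshold but not the second: its largest advantage falls to $1/e$ and stays there. The upper bounds allow arbitrary priors, arbitrary horizons, and an assistant who can commit. The lower bounds use two rounds and no commitment.

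## 1 INTRODUCTION

Many things that an assistant recommends are assembled from options. A car, an insurance plan, or a trip is a long list of small decisions. The assistant and the user may disagree about any of them, and the assistant may not know which disagreements matter to the user.

Anonymous (2027) model such an assistant as revealing a growing menu to a user whose feedback may be strategic. Under strict preferences, they prove a collapse theorem: if each type always ends with the same item, the assistant earns only its non-adaptive value. They also show that the collapse can fail when the assistant randomizes after a report, and that strategic feedback can then beat truthful feedback. Their items are tuples of features and their utilities are additive. Yet these counterexamples have one feature, and the collapse theorem makes no use of the feature structure.

We ask whether strategic feedback retains any value when there are many small features. There is reason to doubt it, because one item can imitate a lottery by taking some features from each of the lottery's outcomes. The imitation is imperfect, however, and the user may search the whole menu for an error in their favor.

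Let $\omega$ bound the feature weights, so that $1/\omega$ is the effective number of features. The table gives the limit of the largest gain over the non-adaptive value, for binary features, small budgets, and payoffs in $[0,1]$.

| Effective number of features $1/\omega$ | Strategic feedback | Truthful feedback |
|---|---|---|
| Well below $1/\epsilon$ | $1$ | $1$ |
| Well above $1/\epsilon$, well below $(\log n)/\epsilon$ | $1/e$ | $1/e$ |
| Well above $(\log n)/\epsilon$ | $0$ | $1/e$ |

Theorem 5.5 states this precisely. It combines three results.

**(1) Collapse without outcome determinacy (Section 3).** Once $1/\omega\gg(\log n)/\epsilon$, no equilibrium and no incentive-compatible mechanism does appreciably better than ignoring feedback. This holds for every budget and extends to features with boundedly many values.

**(2) A ceiling of $1/e$ (Section 4).** For small budgets and $1/\omega\gg1/\epsilon$, even observing the user's type is worth at most $1/e+o(1)$, however many types there are.

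**(3) Matching lower bounds (Section 5).** With exponentially many types, an equilibrium can come arbitrarily close to this ceiling. The construction uses two populations that lotteries can screen but that no menu screens effectively.

**Related work.** The model and the benchmarks, other than the commitment value, come from Anonymous (2027). To our knowledge, neither threshold nor the constant between them has appeared before.

*Stochastic and deterministic mechanisms.* Goltsman et al. (2009), Kováč & Mylovanov (2009), and Kleiner (2022) give conditions on preferences and priors under which deterministic delegation is optimal. Theorem 3.1 is approximate, but it restricts the prior only through the size of its support. In pricing, lotteries can outperform deterministic menus by an unbounded factor (Briest et al., 2015; Hart & Nisan, 2019).

*Linking many decisions.* Quotas and budgets approach the first best when many independent decisions are linked (Jackson & Sonnenschein, 2007; Frankel, 2016). We allow arbitrary correlation across features. The first best is then out of reach, and we determine the worst-case shortfall for small budgets. The ratio $1-1/e$ in delegated search (Kleinberg & Kleinberg, 2018) concerns a different model and comes from prophet inequalities.

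*Borrowed techniques.* Section 3 uses randomized rounding (Raghavan & Thompson, 1987), much as Azrieli & Shmaya (2013) do to purify equilibria. It also uses a version without transfers of the price-discount argument attributed to Nisan (see Chawla et al., 2007). Section 4 implements money burning, which Ambrus & Egorov (2017) study in delegation. The constant-hazard prior and the summation by parts in our lower bound follow the analysis of burnt payments by Hartline & Roughgarden (2008).

## 2 PRELIMINARIES

**Items and utilities.** The catalogue is a full product $X=V_1\times\dots\times V_m$. Features are binary unless stated otherwise. The user's type $\eta$ is drawn from a full-support prior on at most $n$ types. The assistant's payoff and the user's regret are

$$a(x)=\sum_j a_j(x_j),\qquad r_\eta(x)=\sum_j r_{\eta,j}(x_j).$$

Each $a_j$ has minimum $0$ and maximum $\alpha_j$. Each $r_{\eta,j}$ has minimum $0$ and maximum $w^\eta_j$. The weights satisfy $\sum_j\alpha_j=\sum_jw^\eta_j=1$. This is the normalized feature-value model, with user utility $1-r_\eta$. We fix a zero-regret item $\bar x^\eta$ for each type, and extend $a$ and $r_\eta$ to lotteries by expectation.

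An instance is *$\omega$-fine* if all $\alpha_j$ and $w_j^\eta$ are at most $\omega\in(0,1]$. The full product is what gives this condition content. Without it, one could shrink all weights by duplicating features.

**Interaction.** In each of $T$ rounds, the assistant adds a slate to the menu and the user reports one item of the accumulated menu. Slates have unrestricted size, and all but the first may be empty. Finally, the user takes a regret-minimizing item $x^\star(A,\eta)$ from the terminal menu $A$. Our results hold for every tie-breaking rule. Write

$$\mathrm{val}(A)=\mathbb E_\eta\,a(x^\star(A,\eta)),\qquad \mathrm{reg}(A)=\mathbb E_\eta\min_{x\in A}r_\eta(x).$$

Expected terminal regret must be at most $\epsilon\in(0,1]$.

**Strategic users.** An *equilibrium* is a welfare-feasible strategic assessment in the sense of Anonymous (2027, Definition 5.1). It consists of an assistant policy, a type-dependent reporting rule, and beliefs. Strategies may randomize and are Markov in the round, menu, and posterior. Four conditions must hold:

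1. Expected regret is at most $\epsilon$.
2. With the reporting rule and beliefs fixed, no policy that meets the budget pays the assistant more.
3. At every reporting decision, on or off path, each type uses only optimal reports.
4. Beliefs obey Bayes' rule after reports of positive probability.

**Benchmarks.** We suppress $\epsilon$ and compare five values, each subject to the budget.

- $\mathrm{OPT}_{\rm nf}$ is the best payoff from a lottery over nonempty menus that ignores feedback.
- $\mathrm{OPT}_{\rm tr}$ is the best payoff when the user always reports a favorite item of the current menu.
- $\mathrm{OPT}^{\max}_{\rm strat}$ is the supremum of equilibrium payoffs.
- $\mathrm{OPT}_{\rm dir}$ is the first best, in which the assistant assigns each type any lottery $\rho_\eta$ over items.
- $\mathrm{OPT}_{\rm ic}$ is the commitment value, which adds the constraints $r_\eta(\rho_\eta)\le r_\eta(\rho_\zeta)$ for all types $\eta,\zeta$.

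**Lemma 2.1 (Order of the benchmarks).** *In every instance,*

$$\mathrm{OPT}_{\rm nf}\le\mathrm{OPT}^{\max}_{\rm strat}\le\mathrm{OPT}_{\rm ic}\le\mathrm{OPT}_{\rm dir},\qquad \mathrm{OPT}_{\rm nf}\le\mathrm{OPT}_{\rm tr}\le\mathrm{OPT}_{\rm dir}.$$

The proof is in Appendix A.

**Definition 2.2 (Largest gain from feedback).** *Let*

$$\Gamma_{\rm strat}(\epsilon,\omega,n)=\sup\big(\mathrm{OPT}^{\max}_{\rm strat}-\mathrm{OPT}_{\rm nf}\big),\qquad \Gamma_{\rm tr}(\epsilon,\omega,n)=\sup\big(\mathrm{OPT}_{\rm tr}-\mathrm{OPT}_{\rm nf}\big).$$

*The suprema range over all horizons and all binary $\omega$-fine instances with at most $n$ types.*

## 3 EQUILIBRIUM COLLAPSE ON FINE CATALOGUES

We first show that small features restore the collapse approximately, however the assistant randomizes.

**Theorem 3.1 (Collapse with few types).** *Consider an $\omega$-fine instance with at most $n$ types and at most $d\ge2$ values per feature. Then*

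$$\mathrm{OPT}^{\max}_{\rm strat}\le\mathrm{OPT}_{\rm ic}\le\mathrm{OPT}_{\rm nf}+14\sqrt d\left(\frac{\omega\ln(2n)}{\epsilon}\right)^{1/4}.$$

*Proof sketch.* Rounding each type's lottery to one item is not enough, since a tiny error may send a type to an item that pays the assistant much less. We first degrade each lottery slightly, and degrade it more when it pays the assistant less. Any switch caused by rounding then costs the assistant little on average. See Appendix B.

Since $\mathrm{OPT}_{\rm nf}\le\mathrm{OPT}_{\rm tr}$, the same error term limits how far strategic feedback can outperform truthful feedback.

## 4 A CEILING FOR EVERY KIND OF FEEDBACK

With exponentially many types, the rounding argument gives nothing. We use instead a family of menus that does not depend on the prior.

Fix $t\in(0,1/2]$. Independently for each feature $j$, draw a uniform label $\xi_j\in(0,1)$ and a uniform bit $z_j$. Define

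$$B(\ell)=\{j:\xi_j\le2t(1-\ell)\},\qquad A_t=\{x:\ x_j=z_j\text{ for all }j\in B(a(x))\}.$$

The user may configure the item freely except on some locked features, and more features are locked when the item pays less. A random bit is wrong for every type with probability one half. The locks therefore cost every type about $t(1-a(x))$. Let

$$R(t)=\mathbb E_\eta\min_{x\in X}\big[r_\eta(x)+t(1-a(x))\big].$$

**Lemma 4.1 (Locked features act as a burnt payment).** *Let $\Delta(t)=3\sqrt{\omega t}+2t^2$. For $0\le t'<t\le1/2$,*

$$\mathbb E\,\mathrm{reg}(A_t)\le R(t)+\Delta(t),\qquad 1-\mathbb E\,\mathrm{val}(A_t)\le\frac{R(t)-R(t')+2\Delta(t)}{t-t'}.$$

**Theorem 4.2 (The $1/e$ ceiling).** *Every binary $\omega$-fine instance, with any number of types, satisfies*

$$\mathrm{OPT}_{\rm dir}\le\mathrm{OPT}_{\rm nf}+\frac1e+26\left(\epsilon+\frac\omega\epsilon\right)^{1/4}.$$

*Proof sketch.* Duality gives $\mathrm{OPT}_{\rm nf}=1-D+\Lambda\epsilon$ for a multiplier $\Lambda$ and some $D\le1$. Testing the dual constraints on the menus $A_t$ gives approximately $R'+\Lambda R\ge D$, and so $\Lambda R(1/\Lambda)$ is at least about $(1-1/e)D$. The first best is at most $1+\Lambda\epsilon-\Lambda R(1/\Lambda)$. Appendix C proves both statements.

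## 5 MATCHING LOWER BOUNDS AND THE THREE REGIMES

### 5.1 Populations That Only Lotteries Can Screen

To reach the ceiling in equilibrium, we need a penalty that a lottery can aim at one population and a menu cannot.

Take $K$ *gadgets*, each consisting of $Q\ge2$ pairs of binary features. A *pattern* $\theta\in\{0,1,*\}^{2QK}$ lists preferred values, with a star for indifference. Let $\mathrm{mis}_\theta(y)$ count the unstarred coordinates on which $y$ differs from $\theta$. We use two distributions.

- A *flexible* pattern has one uniformly chosen star in every pair.
- A *rigid* pattern has two stars in one uniformly chosen pair of each gadget, and no other stars.

The remaining entries are uniform bits, and all choices are independent.

Suppose a rigid user names its starred pairs and the assistant then fixes those features at random. This costs the rigid user nothing. A flexible imitator suffers $K/2$ mismatches in expectation, whichever pairs it names. The next lemma shows that a menu achieves at most a $4/Q$ fraction of this separation.

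**Lemma 5.1 (Menus barely separate the populations).** *For every $f:\{0,1\}^{2QK}\to\mathbb R\cup\{+\infty\}$ that is finite somewhere,*

$$\mathbb E_{\rm flex}\min_y\big[f(y)+\mathrm{mis}_\theta(y)\big]\le\mathbb E_{\rm rigid}\min_y\big[f(y)+\mathrm{mis}_\theta(y)\big]+\frac{2K}{Q}.$$

**Theorem 5.2 (Strategic feedback reaches the ceiling).** *Let $N,Q\ge2$ be integers. If $\epsilon\le1/(80Q)$ and $n\ge N\cdot9^{Q(8\epsilon/\omega+1)}$, then*

$$\Gamma_{\rm strat}(\epsilon,\omega,n)\ge\left(1-\frac1N\right)^N-\frac2Q-40NQ\epsilon.$$

*Proof sketch.* Flexible users bear a small, geometrically distributed cost of accommodating the assistant, and rigid users bear a large one. Randomizing the starred pairs deters imitation at no cost, so an equilibrium earns the first best, about $1-1/e$. By Lemma 5.1, menus must penalize rigid users almost as much as flexible ones, which limits them to about $1-2/e$. See Appendices D.1 and D.2.

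### 5.2 Truthful Feedback and Coarse Catalogues

Truthful users need no deterrent, so they reach the ceiling with few types.

**Proposition 5.3 (Truthful feedback reaches the ceiling).** *Let $N\ge2$ be an integer, $n\ge N+1$, and $\epsilon\le1/32$. For every $\omega$,*

$$\Gamma_{\rm tr}(\epsilon,\omega,n)\ge(1-1/N)^N-16N\epsilon.$$

When one feature can cost far more than the budget, feedback can account for almost the entire payoff.

**Proposition 5.4 (Coarse catalogues).** *For every integer $J\ge3$ and every $n\ge2$, both $\Gamma_{\rm strat}$ and $\Gamma_{\rm tr}$ are at least $1-2/J-2J^2\epsilon/\omega$.*

The proofs are in Appendices D.3 and D.4.

### 5.3 The Three Regimes

**Theorem 5.5 (Two thresholds).** *Consider any sequence of parameters with $\epsilon\to0$ and $n\to\infty$.*

**(i)** *If $\epsilon/\omega\to0$, then $\Gamma_{\rm strat}\to1$ and $\Gamma_{\rm tr}\to1$.*

**(ii)** *If $\epsilon/\omega\to\infty$ and $\epsilon/\omega=o(\log n)$, then $\Gamma_{\rm strat}\to1/e$ and $\Gamma_{\rm tr}\to1/e$.*

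**(iii)** *If $\log n=o(\epsilon/\omega)$, then $\Gamma_{\rm strat}\to0$ and $\Gamma_{\rm tr}\to1/e$.*

*Proof.* Both gains lie in $[0,1]$. For (i), apply Proposition 5.4 with $J$ fixed and then let $J\to\infty$.

In (ii) and (iii), $\epsilon/\omega\to\infty$. Lemma 2.1 and Theorem 4.2 therefore bound both upper limits by $1/e$. Proposition 5.3, with $N$ fixed and then $N\to\infty$, gives $\Gamma_{\rm tr}\to1/e$.

In (ii), the hypotheses of Theorem 5.2 eventually hold for any fixed $N=Q$. Letting $Q\to\infty$ gives $\Gamma_{\rm strat}\to1/e$. In (iii), Theorem 3.1 gives $\Gamma_{\rm strat}\to0$. □

## 6 CONCLUSION AND FUTURE WORK

Small features weaken feedback in two stages. Above $1/\epsilon$ features, a menu can impose a common penalty on all users, which caps the value of any information at $1/e$. Above $(\log n)/\epsilon$ features, a menu can imitate every incentive-compatible family of lotteries, which leaves strategic feedback with almost nothing to add.

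The constant $1/e$ is established for binary features and small budgets. Its analogues for larger alphabets and fixed budgets remain open, as do the limits at the two thresholds and the best error exponents. Our lower-bound instances have ties in user utility, although no step depends on how those ties are broken.

## A Omitted Proofs and Additional Results for Section 2

### A.1 Proof of Lemma 2.1

The full menu has zero regret, so the non-adaptive problem is feasible. In that case, Theorem 5.1 of Anonymous (2027) gives an equilibrium with payoff $\mathrm{OPT}_{\rm nf}$. An assistant facing truthful users can also ignore them. Any interaction induces a lottery $\rho_\eta$ over terminal items for each type, which gives the bounds by $\mathrm{OPT}_{\rm dir}$.

It remains to show that equilibrium lotteries are incentive compatible. We use the imitation argument of Anonymous (2027). If type $\eta$ copies the reporting rule of $\zeta$, it faces the same law of terminal menus as $\zeta$. It can take the item that $\zeta$ would take, so its regret is at most $r_\eta(\rho_\zeta)$. By backward induction, optimality at every reporting decision rules out a gain from this deviation. Hence $r_\eta(\rho_\eta)\le r_\eta(\rho_\zeta)$. □

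### A.2 Two-Round Equilibria

**Lemma A.1.** *Partition the types into classes. Let $P$ be a menu with one item per class, and give each class $C$ a lottery $\mathcal D_C$ over menus containing $P$. Let $\rho_\eta$ be the law of $\eta$'s choice under its own class's lottery. Suppose that:*

**(a)** *each type's expected regret is smallest, among the lotteries $\mathcal D_C$, under its own;*

**(b)** *$\mathbb E_\eta r_\eta(\rho_\eta)=\epsilon$;*

**(c)** *for some $\lambda\ge0$, every $\rho_\eta$ is supported on maximizers of $a-\lambda r_\eta$ over $X$.*

*Then for $T=2$ there is an equilibrium with payoff $\mathbb E_\eta a(\rho_\eta)=\mathrm{OPT}_{\rm dir}$.*

*Proof.* The assistant first reveals $P$, and each type reports the item of its class. The posterior is the prior conditioned on that class, so it identifies the class $C$. The assistant then completes the menu to a draw from $\mathcal D_C$.

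After any other first slate, the assistant adds nothing. At every other reporting decision, all types send the same fixed report, and beliefs are unchanged by any report.

At $P$, the prescribed reports are optimal by (a). Elsewhere, reports do not affect the terminal menu. Beliefs obey Bayes' rule, and (b) gives feasibility. Any assignment that meets the budget has payoff at most

$$\mathbb E_\eta\max_x\,[a(x)-\lambda r_\eta(x)]+\lambda\epsilon.$$

By (b) and (c), the prescribed policy attains this bound. It is therefore optimal for the assistant. □

## B Omitted Proofs for Section 3

### B.1 Proof of Theorem 3.1

Set

$$L=2\ln(2n),\qquad b=\sqrt{\omega L/\epsilon},\qquad\delta=\sqrt{6db},\qquad\kappa=\delta\epsilon.$$

We prove $\mathrm{OPT}_{\rm ic}-\mathrm{OPT}_{\rm nf}\le4.5\,\delta$. This suffices because $4.5\sqrt6\cdot2^{1/4}<14$. We may assume $\delta\le1$, so that $b\le\delta/12$.

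**Step 1: Degrading the lotteries.** Let $(\rho_\eta)$ attain $\mathrm{OPT}_{\rm ic}$, and write $v_\eta=a(\rho_\eta)$. Define a lottery $\rho'_\zeta$ with independent coordinates. Each coordinate is

- drawn from the corresponding marginal of $\rho_\zeta$ with probability $1-\kappa$;
- copied from $\bar x^\zeta$ with probability $\kappa v_\zeta$;
- uniform with probability $\kappa(1-v_\zeta)$.

Let $\gamma_\eta$ be the regret of type $\eta$ from a uniform item. Each feature takes a worst value with probability at least $1/d$, so $1/d\le\gamma_\eta\le1$. Put $\mu_{\eta\zeta}=r_\eta(\rho'_\zeta)$. Additivity gives

$$\mu_{\eta\eta}=(1-\kappa)r_\eta(\rho_\eta)+\kappa(1-v_\eta)\gamma_\eta.$$

Together with incentive compatibility and $r_\eta(\bar x^\zeta)\ge0$, this yields

$$\mu_{\eta\zeta}\ge\mu_{\eta\eta}+\kappa\gamma_\eta(v_\eta-v_\zeta).\tag{1}$$

Also, $\mathbb E_\eta\mu_{\eta\eta}\le(1+\delta)\epsilon$ and $a(\rho'_\zeta)\ge v_\zeta-\delta$.

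**Step 2: Rounding.** Let $Z$ be a sum of independent variables in $[0,\omega]$ with mean $\mu$. Convexity and $e^{\pm b}-1\le\pm b+b^2$ give

$$\mathbb E\,e^{\pm bZ/\omega}\le\exp\big((\pm b+b^2)\mu/\omega\big).$$

Since $\omega L/b=b\epsilon$, Markov's inequality bounds the probability of each of the events

$$Z>(1+b)\mu+b\epsilon,\qquad Z<(1-b)\mu-b\epsilon$$

by $e^{-L}=1/(4n^2)$.

Draw $x_\zeta\sim\rho'_\zeta$ for each type. By a union bound over at most $n^2+n$ events, some realization satisfies all of

$$r_\eta(x_\zeta)\ge(1-b)\mu_{\eta\zeta}-b\epsilon\quad(\eta\ne\zeta),\qquad r_\eta(x_\eta)\le(1+b)\mu_{\eta\eta}+b\epsilon,\tag{2}$$

$$a(x_\zeta)\ge(1-b)a(\rho'_\zeta)-b\epsilon\ge v_\zeta-\delta-2b.\tag{3}$$

Let $A$ be the menu of these items.

**Step 3: The user's choice.** Suppose $\eta$ chooses $x_\zeta$ with $\zeta\ne\eta$. Then $r_\eta(x_\zeta)\le r_\eta(x_\eta)$, so (1) and (2) give

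$$(1-b)\kappa\gamma_\eta(v_\eta-v_\zeta)\le2b(\mu_{\eta\eta}+\epsilon).$$

Hence $v_\eta-v_\zeta\le4db(\mu_{\eta\eta}+\epsilon)/(\delta\epsilon)$, which is also true if $\zeta=\eta$. Averaging and using (2) and (3),

$$\mathrm{val}(A)\ge\mathrm{OPT}_{\rm ic}-\frac{12db}{\delta}-\delta-2b,\qquad\mathrm{reg}(A)\le(1+\delta+3b)\epsilon.$$

**Step 4: Restoring the budget.** Offer $A$ with probability $1/(1+\delta+3b)$, and the full menu otherwise. This meets the budget and loses at most $\delta+3b$ more. The total loss is at most

$$\frac{12db}{\delta}+2\delta+5b=4\delta+5b\le4.5\,\delta.\qquad□$$

## C Omitted Proofs for Section 4

### C.1 Proof of Lemma 4.1

The menu $A_t$ contains $z$, so it is nonempty. Fix a type $\eta$, and let $R_\eta(t)=\min_x[r_\eta(x)+t(1-a(x))]$. Define

$$c(\ell)=\sum_{j\in B(\ell)}w^\eta_j\mathbf 1\{z_j\ne\bar x^\eta_j\},\qquad E=\sup_{\ell\in[0,1]}|c(\ell)-t(1-\ell)|,\qquad\bar\alpha=\sum_{j\in B(0)}\alpha_j.$$

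**Size of the errors.** We have $\mathbb E\bar\alpha=2t$. Put $\xi'_j=\xi_j/2$ if $z_j\ne\bar x_j^\eta$, and $\xi'_j=(1+\xi_j)/2$ otherwise. These variables are independent and uniform on $(0,1)$. With $F(s)=\sum_jw_j^\eta\mathbf 1\{\xi'_j\le s\}$, we have $c(\ell)=F(t(1-\ell))$.

Each process $\mathbf 1\{\xi'_j>s\}/(1-s)$ is a martingale in $s$, and therefore so is $(F(s)-s)/(1-s)$. Moreover, $\operatorname{Var}F(t)\le\omega t(1-t)$. Doob's $L^2$ inequality gives

$$\mathbb E\,E\le2\sqrt{\omega t/(1-t)}\le3\sqrt{\omega t}.$$

Thus $\mathbb E[E+t\bar\alpha]\le\Delta(t)$.

**Regret.** Let $y$ attain $R_\eta(t)$, and set $\ell=\max\{a(y)-\bar\alpha,0\}$. Obtain $y'$ by overwriting $y$ with $z$ on $B(\ell)$. Then $a(y')\ge\ell$, so $B(a(y'))\subseteq B(\ell)$ and $y'\in A_t$. The item $x$ that $\eta$ chooses from $A_t$ therefore satisfies

$$r_\eta(x)\le r_\eta(y)+c(\ell)\le R_\eta(t)+E+t\bar\alpha.\tag{4}$$

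**Payoff.** Obtain $x^\circ$ by overwriting $x$ with $\bar x^\eta$ on $B(a(x))$. Then $r_\eta(x^\circ)=r_\eta(x)-c(a(x))$ and $a(x^\circ)\ge a(x)-\bar\alpha$. Consequently,

$$R_\eta(t')\le r_\eta(x^\circ)+t'(1-a(x^\circ))\le r_\eta(x)-(t-t')(1-a(x))+E+t\bar\alpha.$$

Combining this with (4),

$$(t-t')(1-a(x))\le R_\eta(t)-R_\eta(t')+2(E+t\bar\alpha).\tag{5}$$

Take expectations in (4) and (5) over the menu and the type. □

### C.2 Proof of Theorem 4.2

Let $\nu=\epsilon+\omega/\epsilon$. We may assume $\nu\le1/4$, since otherwise the claim is trivial.

**Duality.** The non-adaptive problem is a feasible finite linear program. Hence there is $\Lambda_0\ge0$ with

$$\mathrm{OPT}_{\rm nf}=1-D+\Lambda_0\epsilon,\qquad D=\min_A\big[1-\mathrm{val}(A)+\Lambda_0\,\mathrm{reg}(A)\big].$$

The full menu shows that $D\le1$, and so $\Lambda_0\epsilon\le\mathrm{OPT}_{\rm nf}\le1$. Set $\Lambda=\max\{\Lambda_0,\epsilon^{-1/2}\}$. Then $2\le\Lambda\le1/\epsilon$ and $\Lambda\epsilon\le\Lambda_0\epsilon+\sqrt\epsilon$. Every menu satisfies

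$$1-\mathrm{val}(A)+\Lambda\,\mathrm{reg}(A)\ge D.\tag{6}$$

**A recursion.** Let $N=\lceil\nu^{-1/4}\rceil$. For $0\le i\le N$, put $t_i=i/(N\Lambda)$ and $y_i=\Lambda R(t_i)$. Note that $y_0=0$ and

$$\Lambda\Delta(t_i)\le3\sqrt{\omega\Lambda}+2/\Lambda\le3\sqrt{\omega/\epsilon}+2\sqrt\epsilon\le4\sqrt\nu=:\sigma.$$

Average (6) over $A_{t_i}$, and apply Lemma 4.1 with $t'=t_{i-1}$. This gives

$$N(y_i-y_{i-1})+y_i\ge D-3N\sigma.$$

By induction, $y_N\ge(D-3N\sigma)\big(1-(1+1/N)^{-N}\big)$. Since $D\le1$ and $(1+1/N)^{-N}\le(1+1/N)/e$,

$$y_N\ge D-\frac1e-\frac1N-3N\sigma.$$

**The first best.** Evaluating $R(1/\Lambda)$ on a first-best assignment gives $y_N\le\Lambda\epsilon+1-\mathrm{OPT}_{\rm dir}$. Therefore

$$\mathrm{OPT}_{\rm dir}\le\mathrm{OPT}_{\rm nf}+\frac1e+\sqrt\epsilon+\frac1N+3N\sigma.$$

As $N\le2\nu^{-1/4}$, the last three terms sum to at most $(1+1+24)\nu^{1/4}$. □

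## D Omitted Proofs for Section 5

### D.1 Proof of Lemma 5.1

**One gadget.** Let $K=1$ and define $g(s)=\min_y[f(y)+\|s-y\|_1]$. This function is finite and changes by at most $1$ when one bit is flipped. For any pattern $\theta$, the quantity $\min_y[f(y)+\mathrm{mis}_\theta(y)]$ is the minimum of $g$ over the subcube of completions of $\theta$.

We couple the two patterns. Draw independently a uniform string $s$, a uniform ordering $(j_i,j_i')$ of each pair $i$, and a uniform index $I\in\{1,\dots,Q\}$. The flexible pattern is $s$ with stars at $j_1,\dots,j_Q$. The rigid pattern is $s$ with stars at $j_I$ and $j'_I$. Let $g_{\rm flex}$ and $g_{\rm rigid}$ be the minima of $g$ on their subcubes, and write $z\oplus j$ for $z$ with bit $j$ flipped.

The rigid subcube consists of the points $z$ and $z\oplus j_I'$ for $z\in\{s,\,s\oplus j_I\}$. Both choices of $z$, and all the points $z\oplus j_i$, lie in the flexible subcube. Thus $g_{\rm flex}\le g_{\rm rigid}+1$. Furthermore, $g_{\rm flex}>g_{\rm rigid}$ only if one of the two choices of $z$ satisfies

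$$g(z\oplus j'_I)<\min_i g(z\oplus j_i).\tag{7}$$

Consider either choice of $z$. It is uniform conditional on the orderings and $I$, so it is independent of them. Condition on $z$, and sort the $2Q$ coordinates by increasing $g(z\oplus j)$, breaking ties in a fixed way.

Event (7) requires $j'_I$ to precede every unprimed coordinate. The first $\ell$ coordinates are all primed with probability $0$ if they contain a pair, and $2^{-\ell}$ otherwise. The expected number of coordinates preceding every unprimed one is therefore at most $\sum_{\ell\ge1}2^{-\ell}=1$. Since $I$ is uniform and independent, (7) has probability at most $1/Q$.

A union bound over the two choices of $z$ gives $\mathbb E\,g_{\rm flex}\le\mathbb E\,g_{\rm rigid}+2/Q$.

**Many gadgets.** Change the gadgets from rigid to flexible one at a time. At each step, condition on the patterns of the other gadgets. Minimize $f$ plus their mismatches over their coordinates. The result is a function of the remaining gadget alone, to which the case $K=1$ applies. Each step raises the expectation by at most $2/Q$. □

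### D.2 Proof of Theorem 5.2

**Parameters.** Let $\beta=(1-1/N)^N\in[1/4,1/e)$, and set

$$u=\frac{\epsilon}{1-2\beta}\le4\epsilon,\qquad K=\lceil2u/\omega\rceil,\qquad v=\frac{2u}{K}\le\omega,\qquad\chi=5Qu\le\frac14.$$

Let $p_i=\frac1N(1-\frac1N)^{i-1}$ for $1\le i\le N$, so that $\sum_ip_i=1-\beta$. For any function $\Phi$, summation by parts gives

$$\sum_{i=1}^NNp_i\Big[\Phi\big(\tfrac iN\big)-\Phi\big(\tfrac{i-1}N\big)\Big]=\sum_{i=1}^Np_i\Phi\big(\tfrac iN\big)+\beta\Phi(1)-\Phi(0).\tag{8}$$

Taking $\Phi(c)=c$ shows that $\sum_ip_i\,i/N=1-2\beta$.

**The instance.** There are $K$ gadgets, a *revenue block*, and a *padding block*. Each block has at least $1/\omega$ features. The assistant's payoff $a(x)$ is the fraction of ones in the revenue block. Let $h(x)$ be the fraction of ones in the padding block.

A type is a cost $c$ together with a pattern $\theta$. With probability $p_i$, the cost is $i/N$ and the pattern is drawn from the flexible distribution. With probability $\beta$, the cost is $2$ and the pattern is drawn from the rigid distribution. The regret is

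$$r_{c,\theta}(x)=cu\,a(x)+v\,\mathrm{mis}_\theta(x)+W_{c,\theta}\,h(x),$$

where $W_{c,\theta}$ makes the weights sum to one. The first two terms have total weight at most $2u+2QKv\le\chi$, so $1-\chi\le W_{c,\theta}\le1$. The instance is $\omega$-fine and has at most $N\cdot9^{QK}\le n$ types.

**An equilibrium with payoff $1-\beta$.** We apply Lemma A.1. All flexible types form one class. Rigid types are grouped by their set $S$ of stars, which gives $Q^K$ further classes.

Let $P$ consist of $Q^K+1\le2^{2QK}$ items with $h=1$. For every type, these items have regret at least $3/4$, while items with $h=0$ have regret at most $1/4$. Items of $P$ are therefore never chosen from the following menus.

- The flexible class receives $P\cup\{x:a(x)=1,\ h(x)=0\}$.
- Class $S$ receives $P\cup\{x:a(x)=0,\ h(x)=0,\ x_S=z\}$, with $z$ uniform on $\{0,1\}^S$.

A rigid type has zero regret in its own class. A flexible type has regret $cu\le u$ in its own class. In any class $S$, it cares about exactly $K$ of the randomized coordinates, so its expected regret is $Kv/2=u$. This proves (a).

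Expected regret is $u\sum_ip_i\,i/N=\epsilon$, which is (b).

For (c), take $\lambda=1/u$. Then

$$a-\lambda r_{c,\theta}=(1-c)a-\big(v\,\mathrm{mis}_\theta+W_{c,\theta}h\big)/u.$$

Every chosen item has $\mathrm{mis}_\theta=h=0$, with $a=1$ when $c\le1$ and $a=0$ when $c=2$. It is therefore a maximizer. The equilibrium payoff is $1-\beta$.

**A bound for every menu.** Fix a menu $A$. For every real $c\ge0$, define

$$\hat r_{c,\theta}=cu\,a+v\,\mathrm{mis}_\theta+h.$$

For actual types, $(1-\chi)\hat r_{c,\theta}\le r_{c,\theta}\le\hat r_{c,\theta}$. Let

$$\Phi(c)=\frac1u\,\mathbb E_{\rm flex}\min_A\hat r_{c,\theta},\qquad\Psi(c)=\frac1u\,\mathbb E_{\rm rigid}\min_A\hat r_{c,\theta},\qquad\Sigma=\sum_ip_i\Phi\big(\tfrac iN\big)+\beta\Psi(2).$$

Since $1/(1-\chi)\le1+2\chi$,

$$\Sigma\le(1+2\chi)\,\mathrm{reg}(A)/u.\tag{9}$$

Apply Lemma 5.1 with $f(y)$ equal to the minimum of $(u\,a(x)+h(x))/v$ over items $x\in A$ with gadget part $y$, and $+\infty$ if there are none. This gives

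$$\Phi(1)-\Psi(1)\le\frac vu\cdot\frac{2K}Q=\frac4Q.\tag{10}$$

Suppose type $(c,\theta)$ chooses $x$. Then $\hat r_{c,\theta}(x)\le(1+2\chi)\min_A\hat r_{c,\theta}$. For $0\le c'<c$, it follows that

$$(c-c')u\,a(x)=\hat r_{c,\theta}(x)-\hat r_{c',\theta}(x)\le(1+2\chi)\min_A\hat r_{c,\theta}-\min_A\hat r_{c',\theta}.$$

Use $c'=c-1/N$ for flexible types and $c'=1$ for rigid types. Averaging,

$$\mathrm{val}(A)\le\sum_iNp_i\Big[\Phi\big(\tfrac iN\big)-\Phi\big(\tfrac{i-1}N\big)\Big]+\beta\big[\Psi(2)-\Psi(1)\big]+2N\chi\Sigma.$$

By (8) and $\Phi(0)\ge0$,

$$\mathrm{val}(A)\le(1+2N\chi)\Sigma+\beta\big[\Phi(1)-\Psi(1)\big].$$

For $N\ge2$ and $\chi\le1/4$, we have $(1+2N\chi)(1+2\chi)\le1+4N\chi$. Thus (9) and (10) give

$$\mathrm{val}(A)\le(1+4N\chi)\,\mathrm{reg}(A)/u+2/Q.$$

Average this over any feasible menu lottery. Since $\epsilon/u=1-2\beta\le1/2$,

$$\mathrm{OPT}_{\rm nf}\le1-2\beta+2N\chi+2/Q.\tag{11}$$

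Subtracting (11) from $1-\beta$ and using $\chi\le20Q\epsilon$ proves the theorem. □

### D.3 Proof of Proposition 5.3

Use the instance of Appendix D.2 without the gadgets. There are $N+1$ types, with regrets $r_c=cu\,a+(1-cu)h$. We may now take $\chi=2u\le8\epsilon\le1/4$. Since $\Phi=\Psi$, the derivation of (11) gives

$$\mathrm{OPT}_{\rm nf}\le1-2\beta+16N\epsilon.$$

Choose a rational $\tau$ strictly between $u/(1-u)$ and $2u/(1-2u)\le1/3$. Choose the size of the padding block so that $h$ takes the values $1/2$ and $1/2+\tau$.

In round one, reveal an item with $(a,h)=(1,1/2)$ and an item with $(a,h)=(0,1/2+\tau)$. Type $c$ prefers the first exactly when $cu/(1-cu)<\tau$. Truthful feedback therefore separates the types with $c\le1$ from the type with $c=2$.

In round two, add the item with $(a,h)=(1,0)$ for the former and the item with $(a,h)=(0,0)$ for the latter. The new item is chosen, because both earlier items have regret at least $3/8$. The payoff is $1-\beta$ and the expected regret is $\epsilon$. □

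### D.4 Proof of Proposition 5.4

We may assume $J\epsilon\le1/2$, since otherwise the bound is negative.

**The instance.** Let $M=\lceil1/\omega\rceil\le2/\omega$. Take a block $G$ of $(J-1)M$ features and a block $H$ of $M$ features. The payoff $a(x)$ is the fraction of ones among all $JM$ features.

There are two types, and both prefer $0$ on every feature. The rigid type has probability $1/J$ and regret $a(x)$. The flexible type spreads weight $\epsilon$ evenly over $G$ and weight $1-\epsilon$ evenly over $H$. The instance is $\omega$-fine. Write $\mathbf 1_G$ and $\mathbf 1_H$ for the indicator items of the blocks.

**Non-adaptive menus.** A menu containing $\mathbf 0$ pays nothing. Any other menu gives the rigid type regret at least $1/(JM)$. Hence $\mathrm{val}(A)\le J^2M\,\mathrm{reg}(A)$ for every $A$, and $\mathrm{OPT}_{\rm nf}\le2J^2\epsilon/\omega$.

**Truthful feedback.** Reveal $\{\mathbf 1_G,\mathbf 1_H\}$. The flexible type reports $\mathbf 1_G$ and the rigid type reports $\mathbf 1_H$. Add $\mathbf 0$ after the latter report. Regret is at most $\epsilon$, and the payoff is $(1-1/J)^2\ge1-2/J$.

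**Strategic feedback.** Apply Lemma A.1 with $P=\{\mathbf 1,\mathbf 1_H\}$. The flexible type receives $P\cup\{\mathbf 1_G\}$. The rigid type receives $P$ with probability $J\epsilon$, and $P\cup\{\mathbf 0\}$ otherwise.

Both types have expected regret $\epsilon$, which gives (b). Imitation yields regret $J\epsilon(1-\epsilon)\ge\epsilon$ for the flexible type and $1/J\ge\epsilon$ for the rigid type, which gives (a).

For (c), take $\lambda=1$. For the rigid type, $a-r$ vanishes identically. The flexible type's weights are at most $1/(JM)$ on $G$ and at least $1/(JM)$ on $H$, so $\mathbf 1_G$ maximizes $a-r$. The equilibrium payoff is at least $(1-1/J)^2\ge1-2/J$. □
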